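# A Short Proof of the Corrected Morita–Eguchi Theorem on the Newton Method

Claude

*Autonomous unpublished manuscript*

Morita and Eguchi proposed a recursive deformation of an analytic objective function and stated that the Newton method for the $k$-th deformed function has order $k+2$. As printed, the statement is false: the weights of the recursion are misindexed by one, and the bound on the error constant can fail. With the weights corrected, we prove local convergence of order $k+2$ at any nondegenerate critical point, for every $k$ and in every dimension. The proof consists of completing one square and applying Euler's identity for homogeneous polynomials. The printed inequality, with its constant, follows locally when the printed recursion is started one index earlier.

## 1. Introduction

Let $f$ be a real analytic function near a point $x^*\in\mathbb R^d$, and suppose that

$$\nabla f(x^*)=0,\qquad \det H_f(x^*)\ne0, \tag{1.1}$$

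where $H_f$ is the Hessian matrix. For a function $g$ with invertible Hessian, write

$$N_g(x)=x-H_g^{-1}(x)\nabla g(x),\qquad 
\varphi(g)(x)=\tfrac12\langle\nabla g(x),H_g^{-1}(x)\nabla g(x)\rangle .$$

The Newton method for $g$ is the iteration $x_{p+1}=N_g(x_p)$. It reaches the critical point in one step when $g$ is quadratic.

If $f$ is a log-likelihood with maximizer $x^*$, then $-2\varphi(f)$ is the Rao statistic, while the Wald statistic is an exactly quadratic function centered at $x^*$. This led Morita and Eguchi [4] to use $\varphi$ to bring $f$ closer to a quadratic function. They assume that $x^*$ maximizes $f$ on an open set $U$ on which $H_f$ is negative-definite, which implies (1.1). They start from $\varphi(f)$ at index $1$ and, at each index $k\ge2$, replace the current function $g$ by $c_k\varphi(g)+(1-c_k)g$, where

$$c_k=\frac{2}{(k+1)(k+2)}.$$

Their theorem asserts that the Newton method for the $k$-th function satisfies

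$$\|x_{p+1}-x^*\|\le c_k\|x_p-x^*\|^{k+2}. \tag{1.2}$$

The letter $c_k$ in (1.2) may also be read as an unspecified constant not exceeding $1$.

This assertion needs correction under either reading. Section 3 gives a function for which the printed recursion has order exactly three for every $k$. The weight required at step $k$ is $c_{k-1}$, so we define

$$f_0=f,\qquad f_k=a_k\varphi(f_{k-1})+(1-a_k)f_{k-1},\qquad a_k=\frac{2}{k(k+1)}\quad(k\ge1). \tag{1.3}$$

Since $a_1=1$, we still have $f_1=\varphi(f)$.

**THEOREM.** *Let $f$ be analytic near $x^*$ and satisfy (1.1), and let $k\ge1$. There are a ball $B$ centered at $x^*$ and a constant $C$ with the following properties. The function $f_k$ of (1.3) is analytic with invertible Hessian on $B$. For every $x_0\in B$, the sequence $x_{p+1}=N_{f_k}(x_p)$ stays in $B$, converges to $x^*$, and satisfies*

$$\|x_{p+1}-x^*\|\le C\|x_p-x^*\|^{k+2}\qquad(p\ge0).$$

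The misprint can also be repaired by keeping the weights $c_k$ and assigning the index $0$ to $\varphi(f)$. Then the printed constant is correct as well.

**COROLLARY.** *For $f$ as in the Theorem, put $F_0=\varphi(f)$ and $F_k=c_k\varphi(F_{k-1})+(1-c_k)F_{k-1}$ for $k\ge1$. If $x_0$ is sufficiently close to $x^*$, the Newton method for $F_k$ converges to $x^*$ and satisfies (1.2) with $c_k=2/((k+1)(k+2))$.*

The plan of removing one Taylor term at each step is that of [4]. A related acceleration for scalar equations is due to Gerlach [3]. Our contribution is the short calculation of the effect of $\varphi$, together with the corrections above. The square we complete is the familiar one relating the Newton decrement to the quadratic Taylor model; see [1, §9.5.1].

Section 2 contains the whole proof and uses no result from these works. Section 3 shows that the corrections are necessary, and Section 4 compares the argument with the original one.

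## 2. Proof of Theorem

Translate so that $x^*=0$. Adding a constant to $f$ does not change $f_k$ for $k\ge1$, so assume $f(0)=0$. Put $A=H_f(0)$ and $q(x)=\frac12\langle x,Ax\rangle$. The symbol $O_m$ denotes a scalar or vector function, analytic near $0$, whose Taylor series has no term of degree less than $m$. Such a function is $O(\|x\|^m)$.

**PROPOSITION.** *Let $m\ge3$ and $g=q+P+O_{m+1}$, where $P$ is a homogeneous polynomial of degree $m$, possibly zero. Then $H_g$ is invertible near $0$, and*

(a) $N_g=O_{m-1}$,

(b) $\varphi(g)=g-\binom{m-1}{2}P+O_{m+1}$.

PROOF. Write $H=H_g$ and $N=N_g$. Since $H(0)=A$, the inverse $H^{-1}$ exists and is analytic near $0$.

(a) Both $Hx$ and $\nabla g$ have the form $Ax+O_{m-1}$. Hence $N=H^{-1}(Hx-\nabla g)=O_{m-1}$.

(b) Expanding $\langle N,HN\rangle$ with $N=x-H^{-1}\nabla g$ gives

$$\varphi(g)=\langle x,\nabla g\rangle-\tfrac12\langle x,Hx\rangle+\tfrac12\langle N,HN\rangle. \tag{2.1}$$

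By (a) the last term is $O_{2m-2}$, and $2m-2\ge m+1$. By Euler's identity, the first two terms together multiply the homogeneous part of $g$ of degree $j$ by

$$j-\tfrac12j(j-1)=1-\tbinom{j-1}{2}.$$

Taking $j=2$ and $j=m$ gives (b). □

PROOF of Theorem. We claim that

$$f_k=q+O_{k+3}\qquad(k\ge0). \tag{2.2}$$

For $k=0$ this is Taylor's formula. If it holds for $k-1$, write $f_{k-1}=q+P+O_{k+3}$ with $P$ homogeneous of degree $k+2$. Since $a_k\binom{k+1}{2}=1$, part (b) gives

$$f_k=f_{k-1}+a_k\{\varphi(f_{k-1})-f_{k-1}\}=f_{k-1}-P+O_{k+3}=q+O_{k+3}.$$

This proves (2.2). By part (a) with $m=k+3$, we have $\|N_{f_k}(x)\|\le C\|x\|^{k+2}$ on a ball $B=\{\|x\|<r\}$ where $f_k$ is analytic and $H_{f_k}$ is invertible. Decrease $r$ until $Cr^{k+1}\le\frac12$. Then $\|N_{f_k}(x)\|\le\frac12\|x\|$ on $B$, so the iterates stay in $B$ and tend to $0$. □

PROOF of Corollary. Since $c_k=a_{k+1}$, we have $F_k=f_{k+1}$. Apply the Theorem to $f_{k+1}$, and decrease the radius $r$ so that also $Cr\le c_k$. Then $\|x_{p+1}\|\le C\|x_p\|^{k+3}\le c_k\|x_p\|^{k+2}$. □

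## 3. Examples

This section is not needed for the proof. Let $d=1$ and $g=-\frac12x^2+bx^m+O_{m+1}$ with $m\ge3$. Part (b) of the Proposition and the formula $N_g=(xg''-g')/g''$ give, for any weight $t$,

$$t\varphi(g)+(1-t)g=-\tfrac12x^2+\left\{1-t\tbinom{m-1}{2}\right\}bx^m+O_{m+1}, \tag{3.1}$$

$$N_g(x)=-m(m-2)\,b\,x^{m-1}+O_m. \tag{3.2}$$

**The printed weights fail.** The function $f(x)=\frac12\log(1-x^2)$ on $U=(-1,1)$ satisfies all the assumptions of [4], with $x^*=0$. Direct calculation gives

$$f_1(x)=-\frac{x^2}{2(1+x^2)}=-\tfrac12x^2+\tfrac12x^4+O_6,\qquad N_{f_1}(x)=\frac{4x^3}{3x^2-1}. \tag{3.3}$$

Let $\tilde f_k$ be the $k$-th function of the recursion printed in [4], so that $\tilde f_1=f_1$. By (3.1) and (3.2) with $m=4$,

$$N_{\tilde f_k}(x)=-4\theta_kx^3+O_4,\qquad \theta_k=\prod_{j=2}^k(1-3c_j).$$

Since $c_j\le\frac16$ for $j\ge2$, we have $\theta_k>0$. The order is therefore exactly three for every $k$, and for $k\ge2$ no constant makes (1.2) valid near $x^*$.

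**The initial point must be restricted.** In (3.3) the Newton step is undefined at $x=\pm1/\sqrt3$, and the points $\pm1/\sqrt7$ form a cycle. All four points lie in $U$.

**The constant $C$ must depend on $f$.** Fix $k\ge1$ and $b\ne0$. Take $f(x)=-\frac12x^2+bx^{k+3}$ on an interval about $0$ where $f''<0$, and use the corrected recursion (1.3). By (3.1) and (3.2) with $m=k+3$,

$$N_{f_k}(x)=-(k+1)(k+3)\lambda_k\,b\,x^{k+2}+O_{k+3},\qquad 
\lambda_k=\prod_{j=1}^k\Big(1-\frac{a_j}{a_{k+1}}\Big)\ne0 .$$

Thus the exponent $k+2$ in the Theorem is sharp. As $b$ is arbitrary, no bound on $C$ independent of $f$ is possible. In particular, one cannot require $C\le1$ in the Theorem.

## 4. Discussion

The only other proof known to us is the original one in [4]. It introduces nested classes of functions and differentiates the relation $H_g(H_g^{-1}\nabla g)=\nabla g$ to arbitrary order by the Leibniz rule. This gives the leading derivative tensor of $H_g^{-1}\nabla g$ at $x^*$, and a similar argument shows that the intermediate ones vanish. These tensors are substituted into a second Leibniz expansion, for $\varphi(g)$, and a final expansion estimates the Newton error.

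Identity (2.1) removes both Leibniz expansions. It confines the inverse Hessian to a term that is quadratic in the Newton error, and that term is discarded on degree alone. What remains is linear in $g$ and acts on each homogeneous part by a scalar. The single estimate (a) both justifies discarding the term and gives the order of convergence.

The resulting scalar $1-\binom{m-1}{2}$ agrees, for $m=k+1$, with the factor $-(k+1)(k-2)/2$ in Proposition 2(b) of [4]. So the calculation of Morita and Eguchi itself points to the weights $a_k$.

In statistical terms, (2.2) says that $-2f_k$ agrees with the Wald statistic through degree $k+2$ at the maximum likelihood estimate. The radius of $B$ may depend on $k$, and we make no claim about convergence of the functions $f_k$ on a fixed neighborhood. For the alternative of modifying the Newton method by a change of variables, see [2].
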